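# When Ekeland's Variational Principle Implies the Smooth One

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
Let $X$ be a Banach space with a Fréchet differentiable norm. We prove that a proper, bounded below function on $X$ with $G_\delta$ sublevel sets, for instance one of the first Baire class, satisfies the $C^1$ smooth variational principle on all closed sets if and only if it satisfies the Ekeland variational principle on all compact sets. No semicontinuity is assumed. Under analogous assumptions, the equivalence holds for functions with values in a linear space without topology. Without the $G_\delta$ assumption it can fail, and we isolate the only obstruction, which is carried by a countable set. When $\dim X\ge2$, this gives a characterization of all proper, bounded below functions that satisfy the smooth principle on closed sets after every bi-Lipschitz change of variables. It is enough to test this property on compact subsets of lines.

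**KEYWORDS**
Ekeland variational principle; smooth variational principle; Fréchet subdifferential; vector optimization; $G_\delta$ sublevel sets

**AMS CLASSIFICATION**
49J52; 49J53; 46B20; 90C29

## 1. Introduction

The Ekeland variational principle (EVP) [10] creates a minimizer by means of a small Lipschitz perturbation, which has a corner at that minimizer. The smooth variational principle (SVP) of Borwein and Preiss [4] removes the corner when the space is smooth. It was extended by Deville, Godefroy and Zizler [8] and by Li and Shi [15], and vector versions appear in [3,14]. All these results assume lower semicontinuity, or the closedness of sublevel sets of the perturbed functions.

The EVP is known to need much less. Lower semicontinuity along decreasing sequences suffices [5,13], and so does lower semicontinuity along strictly decreasing ones [1]. Bao, Gutiérrez, Novo and Ródenas-Pedregosa [2, Corollary 4.6] obtain a vector EVP by controlling only the limits of sequences along which the function decreases at least in proportion to the distance travelled. Such hypotheses are destroyed by the addition of a smooth function, so the usual proofs of the SVP do not apply. Passing to the lower semicontinuous envelope does not help either, since the minimizer found may be a point where the function differs from its envelope.

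We ask whether the validity of the EVP is by itself enough for the SVP. For proper, bounded below functions on a Banach space with a Fréchet differentiable norm, we give two answers.

1. If the sublevel sets are $G_\delta$, then the EVP on compact sets is equivalent to the SVP on closed sets (Corollary 4.3). The perturbation can be taken convex and $C^1$, with Ekeland's estimates up to an arbitrarily small error.
2. For arbitrary functions, the EVP on compact sets implies the SVP unless a certain countable configuration is present (Theorem 4.2). If the dimension is at least two, every such configuration produces a counterexample after a bi-Lipschitz change of variables. We thus obtain a necessary and sufficient condition for the SVP to hold on all closed sets in all bi-Lipschitz coordinates (Theorem 4.6).

The first answer fails for $F_\sigma$ sublevel sets. It also fails if a modulus of continuity is prescribed for the derivative of the perturbation. Both failures occur on the real line.

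Our perturbation is built by repeated composition with functions of one variable. They are chosen so that the approximate minimizers form a descent sequence in Ekeland's sense. Three classical ideas enter the proof: the use of differentiability points of a monotone value function, as in Struwe [18]; the choice of an almost extremal derivative, as in Preiss [17]; and Hurewicz's construction of closed copies of the rationals [12].

Section 2 contains the notation and the basic tools. Section 3 proves the main alternative for bifunctions with the triangle inequality, the setting of Oettli and Théra [16]. Section 4 derives the two answers, the examples, a subdifferential principle in Asplund spaces and the vector principle.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $B[x,r]$ is a closed ball, $t^+=\max\{t,0\}$ and $0\in\mathbb N$. We call $X$ *smooth* if its norm is Fréchet differentiable away from the origin. The norm is then $C^1$ there (see [9]). We denote by $\Omega$ the set of nondecreasing functions $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(t)/t\to0$ as $t\downarrow0$.

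In Sections 2 and 3, $A$ is an arbitrary nonempty subset of $X$ and $F:A\times A\to\mathbb R\cup\{+\infty\}$ satisfies

$$F(x,x)=0,\qquad F(x,z)\le F(x,y)+F(y,z),\qquad\forall x,y,z\in A.$$

The model is $A=\operatorname{dom}f$ and $F(x,y)=f(y)-f(x)$, where $f:X\to\mathbb R\cup\{+\infty\}$ is proper. All notions defined for $F$ apply to $f$ in this way. We often use the implication

$$F(x,x')\le0\ \Longrightarrow\ F(x',y)\ge F(x,y),\quad\forall y\in A.\tag{1}$$

For $x\in A$ and $B\subseteq X$ put

$$\kappa(x,B):=\sup\Big\{\frac{(-F(x,y))^+}{\|y-x\|}:y\in A\cap B,\ y\ne x\Big\},\qquad \operatorname{sl}(x):=\inf_{r>0}\kappa(x,B[x,r]),$$

where $\kappa(x,B)=0$ if there is no such $y$. The number $\operatorname{sl}(x)$ is the *slope* at $x$. The slope *relative to* $Q\subseteq A$ is obtained by replacing $A$ with $Q$. A functional $p\in X^*$ is a (Fréchet) *subgradient* at $x$ if

$$F(x,y)\ge p(y-x)-o(\|y-x\|)\quad\text{as }y\to x,\ y\in A.$$

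Thus $0$ is a subgradient at $x$ if and only if $\operatorname{sl}(x)=0$.

**Definition 2.1.** Let $\tau>0$. A sequence $(x_n)\subseteq A$ is a *$\tau$-descent* if

$$x_{n+1}\neq x_n\quad\text{and}\quad F(x_n,x_{n+1})+\tau\|x_{n+1}-x_n\|\le0,\qquad\forall n\in\mathbb N.$$

A point $x$ is a *lower bound* of a sequence $(x_n)\subseteq A$ if $x\in A$ and $F(x_n,x)\le0$ for all $n$. We say that $F$ has *property* (D) if, for every $\tau>0$, the limit of every convergent $\tau$-descent is a lower bound of it.

This is the counterpart of the closedness assumption in [2, Corollary 4.6]. It passes from $A$ to $A\cap C$ when $C$ is closed. The terms of a $\tau$-descent are pairwise distinct, and its subsequences are $\tau$-descents. If its limit $x$ is a lower bound, then $F(x_n,x)\le F(x_n,x_k)\le-\tau\|x_k-x_n\|$ for $k>n$, and hence

$$F(x_n,x)+\tau\|x-x_n\|\le0,\qquad\forall n\in\mathbb N.\tag{2}$$

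The following form of the EVP is known (compare [2, Corollary 2.8] and [7]). We recall its proof.

**Lemma 2.2.** *Suppose that $F$ has property* (D), *$F(x_0,\cdot)$ is bounded below and $\tau>0$. Then there is $v\in A$ with $F(x_0,v)+\tau\|v-x_0\|\le0$ and $\kappa(v,X)\le\tau$.*

**Proof.** Put $S(x)=\{y\in A:F(x,y)+\tau\|y-x\|\le0\}$. The set $S(x_0)$ is bounded, and $y\in S(x)$ implies $S(y)\subseteq S(x)$. If $S(x_n)=\{x_n\}$, take $v=x_n$. Otherwise choose $x_{n+1}\in S(x_n)$ with $S(x_n)\subseteq B[x_n,2\|x_{n+1}-x_n\|]$. If the process does not stop, then $\tau\sum\|x_{n+1}-x_n\|\le-\inf F(x_0,\cdot)$, so $(x_n)$ has a limit $v$. By (2), $v\in S(x_n)$ for all $n$. Therefore $S(v)=\{v\}$. □

A *gauge* is a convex $C^1$ function $\beta:\mathbb R_+\to\mathbb R_+$ with $\beta(0)=\beta'(0)=0$ and $0<\beta'(t)\le1$ for $t>0$.

**Lemma 2.3.** *Let $0<c<c'$ and let $\rho:(0,+\infty)\to\mathbb R\cup\{-\infty\}$ satisfy $\rho(t)\le ct$ and $\limsup_{t\downarrow0}\rho(t)/t\le0$. Then $\rho\le c'\beta$ for some gauge $\beta$.*

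**Proof.** Put $a(t)=\sup_{0<u\le t}\rho(u)^+/u$, $b(0)=0$ and $b(t)=\min\{c,\,t+\int_1^2a(tv)\,dv\}$ for $t>0$. The function $b$ is continuous and nondecreasing, and $b\ge a$. With $\theta=1-c/c'$, the function $\beta(t)=c^{-1}\int_0^tb(u/\theta)\,du$ is a gauge. Integration over $[\theta t,t]$ gives $c'\beta(t)\ge tb(t)\ge\rho(t)$. □

The next lemma turns an Ekeland point with a small subgradient into a minimizer of a smooth perturbation.

**Lemma 2.4.** *Let $X$ be smooth. Suppose that $\kappa(\bar x,X)<\sigma$ and that there is a subgradient $p$ at $\bar x$ with $\|p\|<\sigma$. Then there are a convex $\sigma$-Lipschitz $C^1$ function $g:X\to\mathbb R$ with $g(\bar x)=0$, a gauge $\beta$ and $\alpha>0$ such that*

$$F(\bar x,y)+g(y)\ge\alpha\beta(\|y-\bar x\|),\qquad\forall y\in A.\tag{3}$$

**Proof.** Assume $\bar x=0$. Put $\lambda=\max\{\kappa(0,X),\|p\|\}$, $\alpha=(\sigma-\lambda)/2$ and

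$$\rho(t)=\sup\{p(y)-F(0,y):y\in A,\ \|y\|=t\}.$$

Choose $r>0$ with $\rho(t)\le\alpha t/2$ on $(0,r]$. Lemma 2.3, applied to $\min\{\rho(t),\alpha t/2\}$, gives a gauge with $\rho\le\alpha\beta$ on $(0,r]$. The functions

$$u=-p+\alpha\beta(\|\cdot\|),\qquad v=(\lambda+\alpha)\|\cdot\|-\alpha r$$

are convex and $(\lambda+\alpha)$-Lipschitz. We have $-F(0,y)\le u(y)$ if $\|y\|\le r$, and $-F(0,y)\le v(y)$ otherwise.

Let $\chi$ be a convex $C^1$ function with $\chi(t)=t^+$ for $|t|\ge\alpha r/2$. The function $M(a,b)=a+\chi(b-a)$ is convex and majorizes $\max\{a,b\}$. Its partial derivatives are nonnegative and add up to $1$. Hence $M(u,v)$ is convex and $(\lambda+\alpha)$-Lipschitz. It is $C^1$, because it equals $u$ near $0$. Take $g=M(u,v)+\alpha\beta(\|\cdot\|)$. □

We come to the main tool. Its essential feature is that $\psi'$ is almost minimal at the point of contact $s$.

**Lemma 2.5.** *For each $\eta\in(0,1)$ there is $K(\eta)>0$ with the following property. Let $\delta>0$ and let $m:\mathbb R\to\mathbb R\cup\{+\infty\}$ be nonincreasing, with $m(0)\le0$ and $m(t)\ge-t-\delta$ for all $t$. Then there are $s\in(0,K(\eta)\delta)$ and a convex $C^1$ function $\psi:\mathbb R\to\mathbb R$ such that $\psi(s)=0$ and, for all $t\in\mathbb R$,*

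- (a) $m(t)+\psi(t)\ge m(s)$,
- (b) $(\psi'(s)-\eta)^+\le\psi'(t)\le1+\eta$.

**Proof.** By scaling we may assume $\delta=1$. Put $\alpha=\eta/6$ and

$$\mu(t)=\inf_{v\ge0}\{m(t+v)+(1+\alpha)v\}.$$

Then $\mu$ is finite, nonincreasing and $(1+\alpha)$-Lipschitz, and $-t-1\le\mu(t)\le m(t)$. Thus $a(t):=-\mu'(t)$ exists almost everywhere and lies in $[0,1+\alpha]$.

If $m$ is continuous at $t>0$ and $\mu(t)<m(t)$, small values of $v$ do not affect the infimum. In that case $\mu(t)=\mu(t+h)+(1+\alpha)h$ for small $h>0$. Consequently,

$$\mu(t)=m(t)\quad\text{for almost all }t>0\text{ with }a(t)<1+\alpha.\tag{4}$$

Let $T_j=\alpha^{-j}$ and fix an integer $N\ge2/\alpha$. Choose $K=K(\eta)>T_{N+1}$ with $(K+1)/(K-T_{N+1})<1+\alpha$. Let $a_j$ be the essential infimum of $a$ on $[T_j,K]$. Since $\mu(T_{N+1})-\mu(K)\le K+1$, we have

$$0\le a_1\le\dots\le a_{N+1}<1+\alpha.$$

Hence $a_{j+1}<a_j+\alpha$ for some $j\in\{1,\dots,N\}$. By (4), there is a point $s\in(T_{j+1},K)$ of differentiability of $\mu$ such that $\mu(s)=m(s)$ and $b:=a(s)$ satisfies $b-\alpha<\min\{1,a_j\}$.

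For $T_j\le t\le s$, integration gives $\mu(t)-\mu(s)\ge(b-\alpha)(s-t)$. For $t<T_j$ we have

$$\mu(t)-\mu(T_j)\ge-t-1\ge(b-\alpha)(T_j-t)-2T_j,$$

and also $s-t\ge T_{j+1}-T_j\ge T_j/(2\alpha)$. Therefore

$$\mu(t)-\mu(s)\ge(b-5\alpha)(s-t),\qquad\forall t\le s.$$

Put $u=\mu(s)-\mu$. For $h>0$ we have obtained

$$u(s+h)-bh\le(1+\alpha-b)h,\qquad u(s-h)+bh\le5\alpha h,$$

and both left-hand sides are $o(h)$. By Lemma 2.3 there are gauges $\beta_\pm$ such that $u$ is majorized by the function $\psi_0$ defined, for $h\ge0$, by

$$\psi_0(s+h)=bh+(1+2\alpha-b)\beta_+(h),\qquad\psi_0(s-h)=-bh+6\alpha\beta_-(h).$$

This function is convex and $C^1$, with $\psi_0'(s)=b\ge0$ and $b-\eta\le\psi_0'\le1+\eta$.

Finally, let $\psi(t)=\inf_{v\ge t}\psi_0(v)$. Then $\psi(s)=0$ and $\psi'=(\psi_0')^+$, which gives (b). As $u$ is nondecreasing, $\psi\ge u$. Hence $m+\psi\ge\mu+u=m(s)$. □

We also need a standard fact about trees. Let $\mathbb S$ be the set of finite sequences of natural numbers. We write $|s|$ for the length of $s$, $s|j$ for its initial segment of length $j$, and $sn$ for $s$ followed by $n$. A *branch* is the chain of initial segments of an infinite sequence.

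**Lemma 2.6.** *Let $B_s$, $s\in\mathbb S$, be closed sets with $v_s\in B_s$ and $B_{sn}\subseteq B_s$. Suppose that $\sup_{x\in B_{sn}}\|x-v_s\|\to0$ as $n\to\infty$ for each $s$, and that $\operatorname{diam}B_s\to0$ along each branch. Then $\operatorname{cl}\{v_s:s\in\mathbb S\}$ is compact, and it consists of the points $v_s$ and their limits along branches.*

**Proof.** Consider a sequence of indices. If there is a branch each of whose elements is extended by infinitely many terms, a subsequence of the corresponding points converges to the limit along that branch. Otherwise some $s$ is extended by infinitely many terms while each $sn$ is extended by only finitely many. Then a subsequence converges to $v_s$. □

## 3. Smooth variational principles for bifunctions

The main result of this section says that, under property (D), the SVP can fail in only one way.

**Theorem 3.1** (Main alternative)**.** *Let $X$ be smooth and let $F$ have property* (D). *Consider $x_0\in A$ such that $F(x_0,\cdot)$ is bounded below, $\sigma,\delta>0$ and $\omega\in\Omega$. Then at least one of the following statements holds.*

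(I) *There are $\bar x\in A$ and a convex $\sigma$-Lipschitz $C^1$ function $g:X\to\mathbb R$ with $g(\bar x)=0$ such that*

- (a) $F(x_0,\bar x)<0$ *or* $\bar x=x_0$,
- (b) $F(x_0,\bar x)+\sigma\|\bar x-x_0\|<\delta$,
- (c) *inequality* (3) *holds for some gauge $\beta$ and some $\alpha>0$.*

(II) *There is a nonempty countable set $Q\subseteq A$ with compact closure such that*

- (d) *every $v\in Q$ satisfies $\kappa(v,X)<\sigma$ and has positive slope relative to $Q$,*
- (e) *every $w\in\operatorname{cl}Q\setminus Q$ is the limit, but not a lower bound, of a sequence $(z_k)\subseteq Q$ with $F(z_k,z_{k+1})<-\omega(\|z_k-w\|)$ for all $k$.*

The proof rests on the next proposition. Arbitrarily close to an Ekeland point, it finds another one that has either a subgradient or a slope as small as we please.

**Proposition 3.2.** *Let $X$ be smooth and let $F$ have property* (D). *Suppose that $x_0\in A$, $\kappa(x_0,X)<\lambda$, $0<\tau<\lambda$ and $r>0$. Then there is $\bar x\in A\cap B[x_0,r]$ such that*

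- (a) $F(x_0,\bar x)+\tau\|\bar x-x_0\|\le0$ *and* $\kappa(\bar x,X)<\lambda$,
- (b) *either $\operatorname{sl}(\bar x)\le\tau$, or there is a subgradient at $\bar x$ of norm less than $\lambda$.*

**Proof.** Dividing $F$ and $\lambda$ by $\tau$, we may assume $\tau=1$. Fix $\lambda_0,\lambda_1$ with $\max\{1,\kappa(x_0,X)\}<\lambda_0<\lambda_1<\lambda$. Choose $\eta_n\in(0,1)$ such that

$$P:=\prod_n(1+\eta_n)\le2,\qquad P\Big(\lambda_0-1+2\sum_n\eta_n\Big)\le\lambda_1-1.\tag{5}$$

*Step 1: the construction.* We define points $x_n\in A$, radii $r_n>0$ and $\lambda_1$-Lipschitz functions $g_n$. Each $g_n$ will be Fréchet differentiable outside $\{x_0,\dots,x_n\}$, and

$$F(x_n,y)+g_n(y)-g_n(x_n)\ge-\delta_n,\quad\forall y\in A,\qquad\text{where }\delta_n:=\frac{\eta_nr_n}{K(\eta_n)+1}.\tag{6}$$

Start with $g_0=\lambda_0\|\cdot-x_0\|$ and $r_0=r/2$. Given the data of stage $n$, put

$$d_n=\|\cdot-x_n\|,\qquad u_n=g_n-g_n(x_n)-(1-\eta_n)d_n,$$

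$$m_n(t)=\inf\{F(x_n,y)+d_n(y):y\in A,\ u_n(y)\le t\}.$$

By (6),

$$F(x_n,y)+d_n(y)+u_n(y)\ge\eta_nd_n(y)-\delta_n,\qquad\forall y\in A.\tag{7}$$

Thus $m_n$ is nonincreasing, $m_n(0)\le0$ and $m_n(t)\ge-t-\delta_n$. Let $s_n$ and $\psi_n$ be given by Lemma 2.5 for $\eta_n,\delta_n,m_n$, and define

$$g_{n+1}=\psi_n\circ u_n+d_n,\qquad\theta_n=\psi_n'\circ u_n.$$

The function $\theta_n$ is continuous, with values in $[0,1+\eta_n]$. Outside $\{x_0,\dots,x_n\}$,

$$g_{n+1}'=\theta_ng_n'+(1-\theta_n+\eta_n\theta_n)\,d_n'.\tag{8}$$

The coefficient of $d_n'$ is nonnegative and $\|d_n'\|=1$. Hence the functions $e_n:=(\|g_n'\|-1)^+$ satisfy

$$e_{n+1}\le\theta_ne_n+2\eta_n.\tag{9}$$

Iterating (9) from $e_0=\lambda_0-1$ and using (5), we see that $g_{n+1}$ is $\lambda_1$-Lipschitz. Here and below, finitely many exceptional points do not affect the mean value inequality. Lemma 2.5(a), at $t=u_n(y)$, gives

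$$F(x_n,y)+g_{n+1}(y)\ge m_n(s_n),\qquad\forall y\in A.\tag{10}$$

If $m_n(s_n)=0$, we stop. Otherwise $m_n(s_n)<0$. We then choose $0<r_{n+1}\le r_n/2$ so small that

$$\psi_n'\big(s_n+2(\lambda_1+1)r_{n+1}\big)\le\psi_n'(s_n)+\eta_n.\tag{11}$$

This determines $\delta_{n+1}$. Next we choose $x_{n+1}\in A$ with

$$u_n(x_{n+1})\le s_n,\qquad F(x_n,x_{n+1})+d_n(x_{n+1})<\min\{0,\ m_n(s_n)+\delta_{n+1}\}.\tag{12}$$

Since $\psi_n(u_n(x_{n+1}))\le\psi_n(s_n)=0$, we have

$$F(x_n,x_{n+1})+g_{n+1}(x_{n+1})\le m_n(s_n)+\delta_{n+1}.$$

Subtracting this from (10) and using the triangle inequality yields (6) for $n+1$. Moreover, (7) and (12) give $\eta_nd_n(x_{n+1})\le\delta_n+s_n\le\eta_nr_n$. Thus $\|x_{n+1}-x_n\|\le r_n$.

*Step 2: the construction stops at stage $n$.* Put $\bar x=x_n$. Then $\|\bar x-x_0\|\le r$, and the first inequality in (a) follows from (12). As $g_{n+1}(\bar x)=\psi_n(0)\le0$, inequality (10) gives $\kappa(\bar x,X)\le\lambda_1$. The set $\{u_n\le s_n\}$ is a neighbourhood of $\bar x$, and $F(\bar x,y)+\|y-\bar x\|\ge m_n(s_n)=0$ for $y\in A$ in that set. Hence $\operatorname{sl}(\bar x)\le1$.

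*Step 3: the construction never stops.* Now $(x_n)$ is a $1$-descent. It converges to a point $\bar x$ with $\|\bar x-x_n\|\le2r_n$. Property (D) and (2) give $\bar x\in A$ and the first inequality in (a). Since $F(x_n,\bar x)\le F(x_n,x_{n+1})<0$, the point $\bar x$ differs from every $x_n$. So every $g_n$ is differentiable at $\bar x$. By (1) and (6),

$$F(\bar x,y)\ge g_n(\bar x)-g_n(y)-\delta_n-2\lambda_1r_n,\qquad\forall y\in A.\tag{13}$$

Letting $n\to\infty$ shows that $\kappa(\bar x,X)\le\lambda_1$.

The function $u_n$ is $(\lambda_1+1)$-Lipschitz, so $u_n(\bar x)\le s_n+2(\lambda_1+1)r_{n+1}$. By (11) and convexity, $\theta_n(\bar x)\le\psi_n'(s_n)+\eta_n$. Lemma 2.5(b) now gives the key estimate

$$\theta_n(\bar x)-2\eta_n\le\theta_n(y)\le1+\eta_n,\qquad\forall y\in X.\tag{14}$$

We distinguish two cases.

Suppose first that $\sum_n(1-\theta_n(\bar x))^+<+\infty$. By (14), $\sum_n\sup_X|1-\theta_n|<+\infty$. By (8), the Lipschitz constants of $g_{n+1}-g_n$ are summable. Hence $g_n-g_n(\bar x)$ converges pointwise to a $\lambda_1$-Lipschitz function $g$, and the Lipschitz constant of $g-g_n$ tends to $0$. It follows that $g$ is Fréchet differentiable at $\bar x$. By (13), $F(\bar x,\cdot)\ge-g$, so $-g'(\bar x)$ is the required subgradient.

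Suppose now that $\sum_n(1-\theta_n(\bar x))^+=+\infty$. Then $\sum_n(\theta_n(\bar x)-1)=-\infty$, and so $\prod_{j\ge k}\theta_j(\bar x)=0$ for every $k$. Given $\varepsilon>0$, choose $k$ and then $l>k$ such that

$$2\lambda_1\prod_{j=k}^{l-1}\theta_j(y)+4\sum_{j\ge k}\eta_j<\varepsilon$$

at $y=\bar x$. By continuity, this holds on a ball $B$ centred at $\bar x$. By (9) and $P\le2$, the left-hand side bounds $e_n(y)$ for every $n\ge l$. Thus all $g_n$ with $n\ge l$ are $(1+\varepsilon)$-Lipschitz on $B$, and (13) gives $\kappa(\bar x,B)\le1+\varepsilon$. Hence $\operatorname{sl}(\bar x)\le1$. □

**Proof of Theorem 3.1.** Apply Lemma 2.2 with $\tau<\sigma$ to obtain a point $v$. Since $\tau\|v-x_0\|\le-\inf F(x_0,\cdot)$, taking $\tau$ close to $\sigma$ ensures

$$F(x_0,v)+\sigma\|v-x_0\|<\delta/2.$$

Fix $\sigma_0\in(\tau,\sigma)$, and put $\sigma_k=2^{-k}\sigma_0$ and $r_*=\delta/(4\sigma)$. Call $y\in A$ *eligible* if

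$$\|y-v\|\le2r_*,\qquad\kappa(y,X)\le\sigma_0,\qquad\text{and either }y=v\text{ or }F(v,y)<0.$$

Every eligible point satisfies (a) and (b). If one of them has a subgradient of norm at most $\sigma_0$, Lemma 2.4 gives (I). Assume that none has. In particular, every eligible point has positive slope.

We construct eligible points $v_s$ and closed sets $B_s$, $s\in\mathbb S$, with

$$\kappa(v_s,B_{s|j})<\sigma_j,\qquad0\le j\le|s|.\tag{15}$$

Set $v_\emptyset=v$ and $B_\emptyset=X$. Every other $B_s$ will be a ball centred at $v_s$ and contained in $B[v,2r_*]$.

Suppose that $v_s$ and $B_s$ are given and $|s|=k$. Fix $0<\tau_s<\min\{\operatorname{sl}(v_s),\sigma_{k+1}\}$. For $n\in\mathbb N$, take $0<r\le2^{-n-k}r_*$ so small that

$$B[v_s,2r]\subseteq\operatorname{int}B_s\quad\text{and}\quad\omega(2t)<\tau_st\ \text{ for }0<t\le r.$$

Apply Proposition 3.2 on $A\cap B_s$ to the data $v_s,\sigma_k,\tau_s,r$. It gives a point $w\in A\cap B[v_s,r]$ with

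$$F(v_s,w)\le-\tau_s\|w-v_s\|,\qquad\kappa(w,B_s)<\sigma_k.\tag{16}$$

If $j<k$, $R$ is the radius of $B_s$ and $y\in A\cap B_{s|j}\setminus B_s$, then (1) yields

$$F(w,y)\ge-\kappa(v_s,B_{s|j})\|y-v_s\|\ge-\kappa(v_s,B_{s|j})\frac R{R-r}\|y-w\|.$$

By (15) and (16), if $r$ was taken small enough, then $\kappa(w,B_{s|j})<\sigma_j$ for all $j\le k$. In particular, $w$ is eligible.

As $w\in\operatorname{int}B_s$, the second possibility in Proposition 3.2(b) is excluded. Therefore $\operatorname{sl}(w)\le\tau_s$, and so $w\ne v_s$. Put $v_{sn}=w$. Let $B_{sn}$ be a closed ball centred at $w$, of positive radius at most $\|w-v_s\|$, with $\kappa(w,B_{sn})<\sigma_{k+1}$. This completes the construction.

Let $Q=\{v_s:s\in\mathbb S\}$. Statement (d) follows from (15) and (16), because $v_{sn}\to v_s$. By Lemma 2.6, $\operatorname{cl}Q$ is compact, and each $w\in\operatorname{cl}Q\setminus Q$ is the limit of the points $z_k$ of some branch. Denote the corresponding sets by $B_k$. Since $w\in B_{k+1}$, we have $\|z_k-w\|\le2\|z_{k+1}-z_k\|$, and hence

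$$F(z_k,z_{k+1})<-\omega(2\|z_{k+1}-z_k\|)\le-\omega(\|z_k-w\|).$$

Suppose that $w$ were a lower bound of $(z_k)$. By (1) and (15), $F(w,y)\ge-\sigma_j\|y-z_k\|$ for $y\in A\cap B_j$ and $k\ge j$. Thus $\kappa(w,B_j)\le\sigma_j$ for all $j$. Each $B_j$ is a neighbourhood of $w$, so $w$ would be an eligible point of slope zero. This contradiction proves (e). □

**Corollary 3.3.** *Let $X$ be smooth and let $F(x_0,\cdot)$ be bounded below. Statement* (I) *holds for all $\sigma,\delta>0$ under either of the following assumptions.*

- (i) *$F$ has property* (D), *and for each $a\in A$ there is a $G_\delta$ subset $W(a)$ of $X$ with*
$$\{y\in A:F(a,y)<0\}\subseteq W(a)\subseteq\{y\in A:F(a,y)\le0\}.$$
- (ii) *There is $\omega\in\Omega$ such that $x$ is a lower bound of $(x_n)\subseteq A$ whenever $x_n\to x$ and $F(x_n,x_{n+1})<-\omega(\|x_n-x\|)$ for all $n$.*

**Proof.** (i) Suppose that (II) holds with $\omega=0$. By (d), the compact set $\Gamma=\operatorname{cl}Q$ has no isolated points, so $Q$ is meagre in $\Gamma$. For $z\in Q$, the set

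$$M_z=\operatorname{cl}(W(z)\cap\Gamma)\setminus W(z)$$

is $F_\sigma$ and has empty interior in $\Gamma$. It is therefore meagre too. Let $w$ and $(z_k)$ be as in (e). Then $w\notin W(z_k)$ for some $k$, while $z_j\in W(z_k)$ for all $j>k$. Hence $w\in M_{z_k}$. So $\Gamma=Q\cup\bigcup_{z\in Q}M_z$, contrary to Baire's theorem.

(ii) Let $(x_n)$ be a $\tau$-descent converging to $x$. For each large $n$ we have $\omega(\|x_n-x\|)<\tau\|x_n-x\|$, and then $F(x_n,x_k)<-\omega(\|x_n-x\|)$ for all large $k$. The assumption applies to a subsequence, so $x$ is a lower bound of $(x_n)$. Thus (D) holds.

If (II) held for this $\omega$, then $\operatorname{cl}Q$ would be perfect, hence uncountable. Statement (e) would then contradict the assumption. □

## 4. Scalar and vector smooth variational principles

**Definition 4.1.** Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and let $C\subseteq X$ meet $\operatorname{dom}f$.

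- $f$ *satisfies the EVP on $C$* if, for each $\sigma>0$, there is $\bar x\in C$ with $f(x)+\sigma\|x-\bar x\|\ge f(\bar x)$ for all $x\in C$.
- $f$ *satisfies the SVP on $C$* if, for each $\sigma>0$, there is a $\sigma$-Lipschitz $C^1$ function $g:X\to\mathbb R$ such that $f+g$ attains its minimum on $C$.

Sets that miss $\operatorname{dom}f$ are disregarded. Clearly, the SVP on $C$ implies the EVP on $C$. The gap between them is described by the following condition.

**(Z)** *If $Q\subseteq\operatorname{dom}f$ is nonempty and countable, $f|_Q$ is Lipschitz and the graph of $f|_Q$ is relatively closed in $\operatorname{epi}f$, then some point of $Q$ has slope zero relative to $Q$.*

Both (Z) and the EVP on compact sets are invariant under bi-Lipschitz changes of variables. Both are preserved when $f$ is replaced by $+\infty$ outside a closed set meeting $\operatorname{dom}f$.

**Theorem 4.2** (Scalar SVP)**.** *Let $X$ be smooth and let $f$ be proper and bounded below. Suppose that $f$ satisfies* (Z) *and the EVP on all compact sets. Then, for $x_0\in\operatorname{dom}f$ and $\sigma,\delta>0$, there are $\bar x\in X$ and a convex $\sigma$-Lipschitz $C^1$ function $g$ such that*

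- (a) $f(\bar x)\le f(x_0)$,
- (b) $f(\bar x)+\sigma\|\bar x-x_0\|<f(x_0)+\delta$,
- (c) *$f+g$ attains its minimum at $\bar x$, and all its minimizing sequences converge to $\bar x$.*

*Consequently, $f$ satisfies the SVP on all closed sets.*

**Proof.** Let $(x_n)$ be a $\tau$-descent converging to $x$. Apply the EVP on $\{x_n:n\in\mathbb N\}\cup\{x\}$ with constant $\tau/2$. The point obtained cannot be any $x_n$, so it is $x$. Hence $f(x)\le\lim f(x_n)$, and (D) holds.

It remains to exclude (II) in Theorem 3.1, with $\omega=0$. By (d), $f|_Q$ is $\sigma$-Lipschitz and has positive slope everywhere on $Q$. Let $\hat f$ be its continuous extension to $\operatorname{cl}Q$. By (e), $f>\hat f$ on $\operatorname{cl}Q\setminus Q$. So the graph of $f|_Q$ is relatively closed in $\operatorname{epi}f$, contrary to (Z). □

**Corollary 4.3** (Equivalence of the two principles)**.** *Let $X$ be smooth and let $f$ be proper and bounded below, with $G_\delta$ sublevel sets $\{f\le c\}$, $c\in\mathbb R$. The following statements are equivalent.*

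- (i) *$f$ satisfies the EVP on all compact sets.*
- (ii) *$f$ has property* (D).
- (iii) *$f$ satisfies the SVP on all closed sets.*

*When they hold, so do all the conclusions of Theorem 4.2.*

**Proof.** The set

$$\operatorname{epi}f=\bigcap_{c\in\mathbb Q}\{(x,t):t\ge c\ \text{ or }\ f(x)\le c\}$$

is $G_\delta$, hence completely metrizable. Each nonempty countable closed subset of it has an isolated point. Thus every $Q$ as in (Z) has an isolated point, and (Z) holds. Theorem 4.2 and its proof give (i)⇒(iii) and (i)⇒(ii). Lemma 2.2 gives (ii)⇒(i), and (iii)⇒(i) is clear. □

**Remark 1.** Real functions of the first Baire class have $G_\delta$ sublevel sets. A function covered by Corollary 4.3 need not be strictly decreasing lower semicontinuous in the sense of [2, Definition 4.9], and need not attain its minimum on compact sets.

For instance, let $u$ be Fréchet differentiable and bounded below, and let $S$ be an $F_\sigma$ set of critical points of $u$. Put $f=u+1$ on $S$ and $f=u$ elsewhere. Then $f$ has $G_\delta$ sublevel sets. It has property (D), because a $\tau$-descent of $u$ cannot converge to a critical point. The simplest case is $u(x)=x^2$ and $S=\{0\}$.

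The next two examples show the limits of Corollary 4.3.

**Example 4.4** (The equivalence fails for $F_\sigma$ sublevel sets)**.** Let $\Gamma\subseteq\mathbb R$ be the compact set of all sums $x=\sum_j\pm4^{-n_j}$, empty, finite or infinite, with $1\le n_1<n_2<\cdots$. Put

$$\hat f(x)=-\sum_j4^{-n_j}/j.$$

Suppose that the digit sequences of $x,y\in\Gamma$ first differ at place $n$, after $k$ nonzero digits. Then $|x-y|\ge4^{-n}/3$, so $\hat f$ is well defined and

$$|\hat f(y)-\hat f(x)|\le\frac43\cdot\frac{4^{-n}}{k+1}\le\frac{4|y-x|}{k+1}.$$

Let $Q$ be the set of finite sums, including $0$. Put $f=\hat f$ on $Q$ and $f=+\infty$ elsewhere. The sublevel sets of $f$ are countable.

The estimate shows that $\hat f$ is continuous and has derivative zero along $\Gamma$ at every point of $\Gamma\setminus Q$. A $\tau$-descent converging to $x$ satisfies $f(x_n)-\hat f(x)\ge\tau|x_n-x|$, so $x\in Q$. Thus (D) holds, and $f$ satisfies the EVP on all closed sets.

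However, if $x\in Q$ has $k$ terms, then $f(x\pm4^{-n})=f(x)-4^{-n}/(k+1)$ for all large $n$. So $f+g$ has no minimizer for any differentiable $g$. The example also shows that $\omega(t)=o(t)$ cannot be relaxed to $\omega(t)=O(t)$ in Corollary 3.3(ii).

**Example 4.5** (No modulus of smoothness can be prescribed)**.** Given $\omega\in\Omega$, choose a strictly decreasing sequence $(\ell_n)_{n\ge1}$ of negative powers of $2$ with $\omega(\ell_n)\le4^{-n}\ell_n$. Put

$$u(x)=\sum_{n\ge1}2^{-n}\ell_n\lfloor x/\ell_n\rfloor,\qquad f=e^u.$$

The function $f$ is positive and increasing on $\mathbb R$, so it satisfies the hypotheses and statement (i) of Corollary 4.3. Suppose that $f+g$ has a local minimum at $x$ and that, for some $a\in\mathbb R$ and $c>0$,

$$g(y)\le g(x)+a(y-x)+c\,\omega(|y-x|)\quad\text{near }x.$$

Let $y_n$ be the first point of $\ell_n\mathbb Z$ greater than $x$, and let $z_n=(x+y_n)/2$. The first $n$ terms of $u$ are constant on $[x,y_n)$. For $k>n$, the interval $(x,y_n)$ contains at most $(y_n-x)/\ell_k$ points of $\ell_k\mathbb Z$. Hence $u(z_n)-u(x)\le2^{1-n}(z_n-x)$, which forces $a\ge0$.

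It follows that $f(x-\ell_n)-f(x)\ge-c\,4^{-n}\ell_n$ for large $n$. But $u(x-\ell_n)\le u(x)-2^{-n}\ell_n$, so $f(x-\ell_n)-f(x)\le-f(x)2^{-n-1}\ell_n$. This is a contradiction. In particular, the quadratic perturbations of [4] are not available in Corollary 4.3.

We now show that condition (Z) cannot be weakened among hypotheses that are invariant under bi-Lipschitz maps.

**Theorem 4.6** (Characterization for arbitrary functions)**.** *Let $X$ be smooth with $\dim X\ge2$, and let $f$ be proper and bounded below. The following statements are equivalent.*

- (i) *$f$ satisfies* (Z) *and the EVP on all compact sets.*
- (ii) *For every bi-Lipschitz bijection $\Phi$ of $X$, the function $f\circ\Phi^{-1}$ satisfies the SVP on all closed sets.*
- (iii) *For every bi-Lipschitz bijection $\Phi$ of $X$, the function $f\circ\Phi^{-1}$ satisfies the SVP on all compact subsets of straight lines.*

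The proof uses a lemma that moves a tree onto a line.

**Lemma 4.7.** *Let $\dim X\ge2$ and $\|e\|=1$. Let $T$ be either $\mathbb S$ or $\{s\in\mathbb S:|s|\le1\}$. Consider balls $B_s=B[v_s,\rho_s]$, $s\in T$, such that the numbers $t_{sn}=\|v_{sn}-v_s\|$ satisfy*

$$0<8\rho_{sn}\le t_{sn},\qquad2t_{s0}\le\rho_s,\qquad2t_{s(n+1)}\le t_{sn}.\tag{17}$$

*Then there is a bi-Lipschitz bijection $\Phi$ of $X$ with*

$$\Phi(v_{sn})=\Phi(v_s)+(-1)^nt_{sn}e,\qquad\forall\,sn\in T.$$

**Proof.** The unit circle of a normed plane has length at most $8$. So any two unit vectors are joined by unit vectors $u_0,\dots,u_{64}$ with $\|u_{i+1}-u_i\|\le1/16$. The map

$$x\mapsto x+\min\{1,(2-8\|x-u_i\|)^+\}\,(u_{i+1}-u_i)$$

differs from the identity by a $\frac12$-Lipschitz map, so it is a $2$-bi-Lipschitz bijection. The composition of these $64$ maps is $L$-bi-Lipschitz with $L=2^{64}$. It translates $B[u_0,1/8]$ onto $B[u_{64},1/8]$, and it is the identity outside $\{3/4\le\|x\|\le5/4\}$.

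Put

$$U_{sn}=\{x:3t_{sn}/4\le\|x-v_s\|\le5t_{sn}/4\}.$$

By (17), $B_{sn}\subseteq U_{sn}\subseteq B_s\setminus\{v_s\}$, and two of these annuli are disjoint unless one index extends the other. By scaling, there is an $L$-bi-Lipschitz bijection $\Psi_{sn}$ that is the identity outside $U_{sn}$, is a translation on $B_{sn}$, and sends $v_{sn}$ to $v_s+(-1)^nt_{sn}e$.

Enumerate $T\setminus\{\emptyset\}$ so that every index comes after its initial segments. Start with $\Phi_0=\mathrm{id}$ and put $\Phi_{j+1}=\Phi_j\circ\Psi_{sn}$, where $sn$ is the next index. Then $\Phi_{j+1}=\Phi_j$ outside $U_{sn}$. We claim that each $\Phi_j$ is $L$-bi-Lipschitz, and that the map obtained on treating an index $s$ agrees on $B_s$ with a translation $\Theta_s$. Here $\Theta_\emptyset=\mathrm{id}$.

Indeed, the indices treated between $s$ and $sn$ have annuli disjoint from $U_{sn}$. So $\Phi_j=\Theta_s$ on $U_{sn}$, and $\Phi_{j+1}=\Theta_s\circ\Psi_{sn}$ there. In particular, $\Phi_{j+1}$ is a translation on $B_{sn}$. It is $L$-Lipschitz on each of the closed sets $U_{sn}$ and $\operatorname{cl}(X\setminus U_{sn})$. A segment joining these sets meets their intersection, so $\Phi_{j+1}$ is $L$-Lipschitz on $X$. The same argument applies to its inverse, and the claim follows.

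By (17), $\sum_{sn\in T}t_{sn}<+\infty$. At the step $sn$, both the map and its inverse change by at most $3t_{sn}$. Hence they converge uniformly, and the limit $\Phi$ is an $L$-bi-Lipschitz bijection. The point $v_s$ lies in no annulus treated after $s$. Therefore $\Phi(v_s)=\Theta_s(v_s)$ and $\Phi(v_{sn})=\Theta_s(\Psi_{sn}(v_{sn}))$, which is the assertion. □

**Proof of Theorem 4.6.** Since (i) is invariant under bi-Lipschitz maps, it implies (ii) by Theorem 4.2. Clearly (ii) implies (iii). Assume (iii).

We first prove (D), which gives the EVP by Lemma 2.2. Suppose that a $\tau$-descent $(x_n)$ converges to $x$ with $f(x)>\lim f(x_n)$. Passing to a subsequence, assume $0<2\|x_{n+1}-x\|\le\|x_n-x\|$ for all $n$. Lemma 4.7, with $v_\emptyset=x$ and one generation, gives a bi-Lipschitz bijection $\Phi$ that maps $C=\{x_n:n\in\mathbb N\}\cup\{x\}$ into a line.

Let $L$ be a Lipschitz constant of $\Phi$, and let $g$ be $\sigma$-Lipschitz with $\sigma L<\tau$. Then $f+g\circ\Phi$ decreases strictly along $(x_n)$, and its value at $x$ exceeds the limit of these values. So it has no minimizer on $C$, contrary to (iii).

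Suppose next that a set $Q=\{q_k:k\in\mathbb N\}$ violates (Z). Every point of $Q$ has positive slope relative to $Q$. We can therefore choose recursively $v_s\in Q$ and $\tau_s,\rho_s>0$, $s\in\mathbb S$, satisfying (17) and

$$f(v_{sn})\le f(v_s)-\tau_st_{sn},\qquad q_{|s|}\notin B_{sn}.$$

Let $C=\operatorname{cl}\{v_s:s\in\mathbb S\}$, which is compact by Lemma 2.6. The map $\Phi$ of Lemma 4.7 sends $C$ into a line. Let $g$ be any $C^1$ function.

If $f+g\circ\Phi$ attained its minimum on $C$ at $v_s$, then

$$g\big(\Phi(v_s)+(-1)^nt_{sn}e\big)-g(\Phi(v_s))\ge\tau_st_{sn},\qquad\forall n\in\mathbb N.$$

This would give $\pm g'(\Phi(v_s))e\ge\tau_s$ for both signs, which is impossible.

Any other point $w\in C$ is the limit of the points $z_k$ of a branch, and $w\notin Q$ by construction. Put $c=\lim f(z_k)$. The point $(w,c)$ lies in the closure of the graph of $f|_Q$ but not in that graph. Hence it is not in $\operatorname{epi}f$, that is, $f(w)>c$. So $w$ is not a minimizer either. This contradicts (iii). □

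For lower semicontinuous functions, dense subdifferentiability in Asplund spaces is due to Fabian [11]. Theorem 4.2 extends it.

**Corollary 4.8.** *Let $X$ be an Asplund space. Let $f$ be proper and satisfy* (Z) *and the EVP on all compact sets. If $\sigma,\gamma>0$ and $f(x_0)<\inf_{B[x_0,\gamma]}f+\sigma\gamma$, then $f$ has a subgradient of norm less than $\sigma$ at some $\bar x$ with $\|\bar x-x_0\|<\gamma$ and $f(\bar x)\le f(x_0)$. In particular:*

- (a) *$f$ has subgradients on a dense subset of $\operatorname{dom}f$;*
- (b) *if all subgradients at points where $f>0$ have norm at least $\sigma$, then $\sigma\operatorname{dist}(x,\{f\le0\})\le f(x)^+$ for all $x\in X$.*

**Proof.** By [6, Theorem 3.1], which holds for any proper function, there is a closed separable subspace $V\ni x_0$ with the following property: every subgradient of $f|_V$ extends, with the same norm, to a subgradient of $f$ at the same point. Choose $\sigma_1<\sigma$ and $\alpha,\delta>0$ with

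$$(1+\alpha)\Big(f(x_0)-\inf_{B[x_0,\gamma]}f+\delta\Big)\le\sigma_1\gamma.$$

Since $V^*$ is separable, $V$ has a Fréchet differentiable norm with $\|\cdot\|_1\le\|\cdot\|\le(1+\alpha)\|\cdot\|_1$ (see [9, Chapter II]). Apply Theorem 4.2 in this norm, with $\sigma_1$ and $\delta$, to $f$ restricted to $V\cap B[x_0,\gamma]$. We obtain $\|\bar x-x_0\|<\gamma$. Hence $-g'(\bar x)$ is a subgradient of $f|_V$ of norm at most $\sigma_1$, and it extends to $X$.

The EVP on compact sets excludes convergent sequences along which $f\to-\infty$. So $f$ is locally bounded below, and (a) follows by taking $\gamma$ small and $\sigma$ large. If (b) failed at $x_0$, the first assertion, with $f(x_0)/\sigma<\gamma<\operatorname{dist}(x_0,\{f\le0\})$, would give a contradiction. □

We finish with the vector principle. As in [2], $Y$ is a real linear space without topology, and $y_1\le_Ey_2$ means $y_2-y_1\in E$. We fix $q\in Y\setminus\{0\}$ and assume

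$$E+E\subseteq E,\qquad\mathbb R_+q\subseteq E.$$

Thus $E$ is free-disposal with respect to the ray generated by $q$. It need not be convex or a cone.

A function $f:X\to Y$ *satisfies the vector EVP on $C$* if, for all $x_0\in C$ and $\sigma>0$, there is $\bar x\in C$ with

$$f(\bar x)\le_Ef(x_0)\quad\text{and}\quad f(x)+\sigma\|x-\bar x\|q\not\le_Ef(\bar x),\quad\forall x\in C\setminus\{\bar x\}.$$

**Theorem 4.9** (Vector SVP)**.** *Let $X$ be smooth and let $f:X\to Y$ satisfy one of the following assumptions.*

- (i) *The sets $\{x:f(x)\le_Ef(a)\}$, $a\in X$, are $G_\delta$, and $f$ satisfies the vector EVP on all compact sets.*
- (ii) *There is $\omega\in\Omega$ such that $f(x)\le_Ef(x_n)$ for all $n$ whenever $x_n\to x$ and*
$$f(x_{n+1})\ne f(x_n),\qquad f(x_{n+1})+\omega(\|x_n-x\|)q\le_Ef(x_n),\qquad\forall n\in\mathbb N.$$

*Consider a closed set $C$, $x_0\in C$ and $\varepsilon,\gamma>0$ such that $f(x)\not\le_Ef(x_0)-\varepsilon q$ for all $x\in C$. Then, for each $\sigma>\varepsilon/\gamma$, there are $\bar x\in C$ and a convex $\sigma$-Lipschitz $C^1$ function $g:X\to\mathbb R$ such that*

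- (a) $f(\bar x)\le_Ef(x_0)$,
- (b) $\|\bar x-x_0\|<\gamma$,
- (c) $f(x)+g(x)q\not\le_Ef(\bar x)+g(\bar x)q$, $\forall x\in C\setminus\{\bar x\}$.

**Proof.** We apply the Gerstewitz functional to differences of values. Put

$$F(x,y)=\inf\{t\in\mathbb R:f(y)\le_Ef(x)+tq\},\qquad A=\{x\in C:F(x_0,x)<+\infty\}.$$

Every $t>F(x,y)$ belongs to the set in this infimum. Hence $F(x_0,\cdot)\ge-\varepsilon$ on $C$. If $-tq\in E$ for some $t>0$, then $-\varepsilon q\in E$, contrary to the assumption on $x_0$. Thus $F(x,x)=0$.

As $E+E\subseteq E$, the relation $f(y)\le_Ef(x)+tq$ with $x\in A$ and $y\in C$ implies $y\in A$ and $t\ge-\varepsilon-F(x_0,x)$. So $F>-\infty$ on $A\times A$, and $F$ satisfies the triangle inequality there.

Assume (i), and let $(x_n)\subseteq A$ be a $\tau$-descent converging to $x$. Then

$$f(x_{k+1})+\tfrac\tau2\|x_{k+1}-x_k\|q\le_Ef(x_k),\qquad\forall k\in\mathbb N.$$

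The vector EVP on $\{x_k:k\ge n\}\cup\{x\}$, with starting point $x_n$ and constant $\tau/2$, can only yield $x$. Hence $f(x)\le_Ef(x_n)$ for all $n$, and (D) holds. Corollary 3.3(i) applies with $W(a)=\{x\in C:f(x)\le_Ef(a)\}$. Under (ii), Corollary 3.3(ii) applies directly.

In both cases we obtain (I) with $\delta=\sigma\gamma-\varepsilon$. Its first two assertions give (a) and (b). If (c) failed at $x$, then $x\in A$ and $F(\bar x,x)+g(x)\le0$, contrary to (3). □

**Remark 2.** 1. Since $g$ is $\sigma$-Lipschitz, (a) and (c) imply the conclusion of the vector EVP. Suppose that the sublevel sets in (i) are $G_\delta$ and that every $x_0$ admits an $\varepsilon$ as in the theorem with $C=X$. Then the vector EVP on compact sets is equivalent to the vector SVP on closed sets.

2. For a convex cone $E$, assumption (ii) with $\omega=0$ is the strictly decreasing lower semicontinuity of [2, Definition 4.9]. No vectorial closedness of $E$ is needed here. By comparison, [14, Theorem 11] allows general gauge-type perturbations on metric spaces, but it assumes a normed space $Y$, a closed cone and lower semicontinuity in the direction $q$.

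## 5. Conclusions

For bounded below functions with $G_\delta$ sublevel sets on a smooth Banach space, the $C^1$ variational principle on closed sets needs exactly the same hypothesis as Ekeland's principle, namely property (D). The analogous statement holds for vector-valued functions without any topology on the final space. For arbitrary bounded below scalar functions in dimension at least two, condition (Z) is precisely what must be added to obtain the smooth principle in all bi-Lipschitz coordinates. We have not characterized the arbitrary functions that satisfy it in one fixed system of coordinates.
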